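# Near-Optimality of Parallel Variable Distribution under Quadratic Growth, for Every Sparsity Pattern

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study global minimization of a nonconvex function of $n$ variables that has an $L$-Lipschitz gradient and grows quadratically away from its solution set, with a global constant $\rho$. Let $\kappa=L/\rho$, and let $G$ be the sparsity pattern. For every $G$, we relate the cost of this problem to one graph parameter $w_G(\kappa)$. It is essentially the least treewidth of a family of blocks in which each variable is missing from at most a $1/\kappa$ fraction of the blocks. Given $L$, $\rho$ and a bound on the initial error, a parallel variable distribution algorithm converges linearly to a global solution, with work per iteration exponential only in this width (up to logarithms, and a constant factor in $\kappa$). Up to factors $O(\log^2 n)$ in the width and in $\kappa$, optimal blocks can be found in randomized polynomial time, and narrower blocks can stall even when all subproblems are solved globally. Under the nonuniform exponential time hypothesis, no algorithm has a smaller exponent on any pattern, up to factors $n^\varepsilon$ in the exponent and in $\kappa$.

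**Keywords:** parallel optimization, global minimization, weak sharp minima, treewidth, linear convergence, lower bounds

## 1. Introduction

This paper is concerned with finding a global solution of

$$\min_{x\in\Re^n} f(x), \tag{1}$$

where $n\ge2$ and $f$ is smooth but need not be convex. The parallel variable distribution (PVD) algorithm of Ferris and Mangasarian [11] gives each of $p$ processors a block of variables. A processor minimizes $f$ over its block, while the other variables move along a few prescribed directions. A synchronization step then selects a point at least as good as the $p$ results.

Solodov [22] showed that sufficient descent in the subproblems is enough for stationarity. He also sought a linear rate without convexity, for problems with weak sharp minima of order 2. The global form of that property is

$$f(x)-\bar f\ge\rho\,\mathrm{dist}(x,X_s)^2\qquad\forall x\in\Re^n, \tag{2}$$

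where $X_s\neq\emptyset$ is the set of global minimizers and $\bar f$ is the optimal value. The rate in [22, Theorem 3] assumes a local form of (2) with $\rho>L/2$, where $L$ is the Lipschitz constant of $\nabla f$. Since the gradient vanishes on $X_s$, however,

$$f(x)-\bar f\le\tfrac L2\,\mathrm{dist}(x,X_s)^2, \tag{3}$$

so that assumption holds only for constant functions. The questions behind it remain. What does quadratic growth alone make solvable? How should the variables be distributed? Could an entirely different method do better? We answer these questions for every sparsity pattern.

Let $G$ be a graph on $V=\{1,\dots,n\}$. We say that $f$ has *pattern* $G$ if $\partial f/\partial x_j$ does not depend on $x_{j'}$ whenever $j\ne j'$ are nonadjacent. For $\kappa\ge2$, the class $\mathcal F(G,\kappa)$ consists of the functions with pattern $G$ that have an $L$-Lipschitz gradient and satisfy (2) with $L/\rho\le\kappa$. Such functions can have many nonglobal local minima.

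A tree decomposition of a graph is a tree of vertex sets, called bags, such that each edge lies in a bag and the bags containing any given vertex form a nonempty subtree. The *width* of $S\subset V$ is the least $w$ for which the induced graph $G[S]$ has a tree decomposition with bags of at most $w$ vertices. This is treewidth plus one, and at most $n$ bags are needed.

*Definition.* For $t\ge2$, a *$t$-distribution* is a list of blocks $S_1,\dots,S_p\subset V$ such that each index is missing from at most $p/t$ of them. Its width is the largest width of a block. The least width of a $t$-distribution is denoted by $w_G(t)$.

This is, up to normalization, the rate of fractional treewidth-fragility of Dvořák [9].

In Section 2 we show that any $8\kappa$-distribution gives linear convergence to a global minimizer. The main work lies in the converse results. In Section 3 we prove an approximate duality between distributions and random short paths. It gives a way to compute nearly optimal blocks, and an unconditional proof that much narrower blocks can fail. In Section 4 we use the same paths to bound the cost of arbitrary algorithms, assuming the nonuniform exponential time hypothesis (ETH).

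To summarize, fix $\varepsilon>0$. Let $n$ be large, let $2n^\varepsilon\le\kappa\le n$, and let $G$ be *any* graph. Let $T$ be the work needed to reduce the error by the factor $4n^2$ on $\mathcal F(G,\kappa)$, by a method that may be tailored to $G$ and is given $L$, $\rho$ and the initial error. Then

$$n^{-\varepsilon}\,w_G(n^{-\varepsilon}\kappa)-O(\log n)\ \le\ \log T\ \le\ O\big(w_G(16\kappa)\log n\big). \tag{4}$$

The upper bound counts function values and arithmetic operations. The lower bound assumes nonuniform ETH and counts Boolean operations on explicitly given functions.

Earlier linear rates for nonconvex problems typically require a gradient inequality that excludes nonglobal stationary points [16]. Bienstock and Muñoz [7] treat polynomial problems of bounded treewidth without a growth condition, at a cost polynomial in the inverse of the accuracy. Section 2 adapts the shifting method of Baker [3]. That method has been applied to stable independent set instances on planar graphs [1], and to approximation of constraint problems on fractionally fragile classes [21]. The idea of proving a lower bound on every graph by routing a hard instance through it is due to Marx [18], whose instances have no growth property. Here the length of the routes determines $\kappa$, and the instance must satisfy (2) at every point. Stable instances were linked to probabilistically checkable proofs in [12, 19]. To our knowledge, no characterization like (4) was previously available.

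Our notation is as follows. The norm is Euclidean, $s_+=\max\{s,0\}$, and

$$H:=1+\ln n,\qquad \Lambda:=13000H^2 .$$

Paths are oriented and may consist of a single vertex. We close this section with two elementary facts. The first is classical [20]. The second follows by differentiating twice.

**Lemma 1.** *Let $S$ have width $w$, and let $\pi$ be a probability measure on $V$. One can delete at most $w$ vertices from $G[S]$ so that every remaining component has measure at most $1/2$.*

**Lemma 2.** *The function $\beta(u):=(1-4\|u\|^2)_+^2$ has a $32$-Lipschitz gradient, vanishes for $\|u\|\ge1/2$, and satisfies $1-\beta(u)\ge\min\{1,4\|u\|^2\}$.*

## 2. PVD with overlapping blocks

We depart from [11, 22] by letting the blocks overlap and by adding a proximal term. A subproblem solution is accepted if it is as good as the best point of a coarse geometric grid.

Let $\theta:=1/\lceil4\sqrt\kappa\,\rceil$, let $N$ be the least integer with $(1-\theta)^N\le\theta/\sqrt n$, and put

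$$\Gamma:=\{0\}\cup\{\pm(1-\theta)^s\mid s=0,\dots,N\}.$$

Then $|\Gamma|=O(\sqrt\kappa\log(\kappa n))$.

**Algorithm 1.** *Choose an $8\kappa$-distribution $S_1,\dots,S_p$, a point $x^0$, and $R_0>0$ with $f(x^0)-\bar f\le\rho R_0^2$. At iteration $i$, set $R_i:=2^{-i}R_0$ and $\psi^i(y):=f(y)+\frac\rho8\|y-x^i\|^2$.*

**(•)** ***Parallelization:*** *Processor $l$ finds $y^{i,l}\in\Re^n$ with*

$$\psi^i(y^{i,l})\le\min\{\psi^i(y)\mid y_j\in x^i_j+R_i\Gamma\ \ (j\in S_l),\ \ y_j=x^i_j\ \ (j\notin S_l)\}. \tag{5}$$

**(•)** ***Synchronization:*** *Choose $x^{i+1}$ with $\psi^i(x^{i+1})\le\min_l\psi^i(y^{i,l})$.*

Exact minimization of $\psi^i$ over the block satisfies (5), with or without the "forget-me-not" directions of [11]. The next lemma gives a finite implementation.

**Lemma 3.** *Let $f$ have pattern $G$. Given a tree decomposition of $G[S_l]$ with at most $n$ bags of size at most $w$, the minimum in (5) can be found with $O(n|\Gamma|^w)$ values of $f$ and $O(nw|\Gamma|^w)$ other operations.*

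**Proof:** For $A\subset S_l$, let $\varphi(A)$ be the value of $\psi^i$ at the point equal to $y$ on $A$ and to $x^i$ elsewhere. If no edge joins $A\setminus B$ to $B\setminus A$, then

$$\varphi(A\cup B)-\varphi(A)=\varphi(B)-\varphi(A\cap B).$$

Indeed, both sides are integrals of the partial derivatives indexed by $B\setminus A$, and these do not depend on the variables in $A\setminus B$.

Root the decomposition and list its bags $B_1,B_2,\dots$ with parents first. Let $B_s'$ be the parent of $B_s$, with $B_1'=\emptyset$. Applying the identity to $A=B_1\cup\dots\cup B_{s-1}$ and $B=B_s$, and summing, gives

$$\psi^i(y)=\psi^i(x^i)+\sum_s\big(\varphi(B_s)-\varphi(B_s\cap B'_s)\big).$$

The $s$-th term depends only on the coordinates of $y$ in $B_s$. Tabulate these terms, and eliminate variables from the leaves to the root by dynamic programming [6]. □

**Theorem 1.** *Let $f\in\mathcal F(G,\kappa)$. Every sequence generated by Algorithm 1 converges to some $\bar x\in X_s$, and*

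$$f(x^i)-\bar f\le4^{-i}\rho R_0^2,\qquad\|x^i-\bar x\|\le3\cdot2^{-i}R_0 .$$

*Given tree decompositions of the blocks with bags of size at most $w$, an iteration can be carried out with $n(\kappa H)^{O(w)}$ function values and operations per processor.*

**Proof:** Suppose that $f(x^i)-\bar f\le\rho R_i^2$. Let $x^*\in X_s$ be nearest to $x^i$, and put $u=x^*-x^i$. By (2), $\|u\|\le R_i$. Averaging over the blocks gives an $l$ with

$$\sum_{j\notin S_l}u_j^2\le\frac{R_i^2}{8\kappa}.$$

Round each $u_j$ towards zero to a point $\hat u_j\in R_i\Gamma$. Then $|u_j-\hat u_j|\le\theta\max\{|u_j|,R_i/\sqrt n\}$, so

$$\|u-\hat u\|^2\le2\theta^2R_i^2\le \frac{R_i^2}{8\kappa}.$$

Let $y$ equal $x^i+\hat u$ on $S_l$ and $x^i$ elsewhere. This point is feasible in (5), with $\|y-x^i\|\le R_i$ and $\|y-x^*\|^2\le R_i^2/(4\kappa)$. By (3),

$$f(x^{i+1})-\bar f+\frac\rho8\|x^{i+1}-x^i\|^2\le\psi^i(y)-\bar f\le\frac{LR_i^2}{8\kappa}+\frac{\rho R_i^2}8\le\rho R_{i+1}^2 .$$

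The bound on the values follows by induction. The same inequality gives $\|x^{i+1}-x^i\|\le\sqrt2R_i$, and summing gives the bound on the iterates. Lemma 3 gives the cost. □

*Remark.* The Lipschitz property of $\nabla f$ was used only through (3). Theorem 1 therefore covers the implicit Lagrangian of a solvable complementarity problem, discussed in [22]. Suppose the map $F$ of that problem is continuously differentiable and Lipschitz, and that $\mathrm{dist}(x,X_s)\le\tau\|\min\{x,F(x)\}\|$ for all $x$. The implicit Lagrangian lies between two positive multiples of $\|\min\{x,F(x)\}\|^2$ [17], so it satisfies (2) and (3) with suitable constants. Monotonicity of $F$ is not needed.

## 3. Optimal distribution of variables

In this section we identify the obstruction to a narrow distribution.

*Definition.* For an integer $k\ge1$, a *$(k,\ell)$-routing* is a random path $P$ in $G$ such that:

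- $P$ has at most $\ell$ vertices;
- its two ends are independent and have the same law $\pi$;
- $\Pr(j\in P)\le1/k$ for every $j\in V$.

Necessarily $k\le n$, and $\ell$ can be replaced by $\min\{\ell,n\}$.

**Lemma 4.** *Let $P$ be a $(k,\ell)$-routing. If $S$ has width at most $k/4$, then $\Pr(P\subset S)\le3/4$. Consequently $w_G(5\ell)>k/4$.*

**Proof:** Apply Lemma 1 to $S$ and $\pi$. A path inside $S$ either meets a deleted vertex or has both ends in one remaining component. These events have probabilities at most $1/4$ and $1/2$. On the other hand, a uniformly chosen block of a $5\ell$-distribution contains $P$ with probability at least $4/5$. □

The converse rests on the following separator lemma. It is related to separators with outliers [10] and to hop-constrained expander decompositions [14]. The rounding step is that of Călinescu, Karloff and Rabani [8].

**Lemma 5.** *Let $\emptyset\ne U\subset V$, and let $k,\ell$ be positive integers. In expected polynomial time one can either certify that $G$ has a $(k,2\ell)$-routing, or sample disjoint sets $Z,Y\subset U$ such that*

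$$\Pr(j\in Z)\le64H/\ell\quad\forall j\in U,\qquad|Y|\le448kH,$$

*and every component of $G[U\setminus(Z\cup Y)]$ has at most $\sqrt{14/15}\,|U|$ vertices.*

**Proof:** Let $m=|U|$. Assign a variable $\phi_P\ge0$ to every path of $G[U]$ with at most $\ell$ vertices, and let $\phi(u,v)$ be the sum over the paths from $u$ to $v$. Consider the linear program

$$\max\ \sum_P\phi_P\quad\text{subject to}\quad\phi(u,v)\le\frac1{m^2}\ \ \forall u,v,\qquad\sum_{P\ni j}\phi_P\le\frac1{8k}\ \ \forall j .$$

Its dual can be solved in polynomial time by the ellipsoid method, because separation is a shortest path problem with a bound on the number of vertices.

Suppose first that the optimal value is at least $7/8$. Then the set

$$U':=\Big\{u\ \Big|\ \sum_v\phi(u,v)\ge\frac{3}{4m}\Big\}$$

has at least $m/2$ elements. For $u,u'\in U'$,

$$\sum_v\min\{\phi(u,v),\phi(u',v)\}\ge\sum_v\big(\phi(u,v)+\phi(u',v)-m^{-2}\big)\ge\frac1{2m}.$$

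Choose $u,u'$ independently and uniformly in $U'$. Choose $v$ with probability proportional to $\min\{\phi(u,v),\phi(u',v)\}$. Then choose a path from $u$ to $v$ and a path from $u'$ to $v$, with probabilities proportional to $\phi_P$. The first path equals a given $P$ from $u$ to $v$ with probability at most

$$\frac2m\cdot2m\,\phi(u,v)\cdot\frac{\phi_P}{\phi(u,v)}=4\phi_P,$$

and the same bound holds for the second. A path from $u$ to $u'$ inside their union is thus a $(k,2\ell)$-routing.

Suppose now that the value is below $7/8$. Duality gives $y_j,z_{uv}\ge0$ with

$$\frac1{m^2}\sum_{u,v} z_{uv}+\frac1{8k}\sum_j y_j<\frac78, \tag{6}$$

and with $z_{uv}+\sum_{j\in P}y_j\ge1$ for every path $P$ from $u$ to $v$ having at most $\ell$ vertices. Put $\lambda_j=y_j+1/\ell$. Let $D(u,v)$ be the least value of $\sum_{j\in P}\lambda_j$ over all paths from $u$ to $v$ in $G[U]$, or $\infty$ if there is none. Then $z_{uv}+D(u,v)\ge1$ for all $u,v$. By (6), any set $K$ with $D\le1/16$ on $K\times K$ satisfies

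$$|K|^2\le\tfrac{14}{15}m^2. \tag{7}$$

Order $U$ uniformly at random, and independently choose $\xi$ uniformly in $(0,1/32]$. Let $c(j)$ be the first $u$ with $D(u,j)-\lambda_j<\xi$. It exists, since $u=j$ qualifies. Call $j$ *cut* if $D(c(j),j)\ge\xi$.

If $j,j'$ are adjacent and uncut, then $D(c(j),j')-\lambda_{j'}\le D(c(j),j)<\xi$. Hence $c(j')$ comes no later than $c(j)$, and by symmetry they coincide. Thus $D\le2\xi$ on each component of uncut vertices, and (7) applies.

Let $u$ be the $s$-th nearest vertex to $j$. For $j$ to be cut with $c(j)=u$, the number $\xi$ must lie in a given interval of length $\lambda_j$, and $u$ must precede the $s-1$ nearer vertices. Therefore

$$\Pr(j\text{ is cut})\le\sum_{s=1}^m\frac{32\lambda_j}s\le32H\lambda_j.$$

Put each cut vertex $j$ into $Y$ with probability $y_j/\lambda_j$, and into $Z$ otherwise. Then $\Pr(j\in Z)\le32H/\ell$, and $\mathrm E|Y|\le224kH$ by (6). Repeat the experiment until $|Y|\le448kH$. By Markov's inequality, this at most doubles $\Pr(j\in Z)$. □

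**Theorem 2.** *Let $G$ be any graph and let $t\ge2$.*

*(a) $G$ has a $(k,\Lambda t)$-routing with $k=\lceil w_G(t)/(2\Lambda)\rceil$.*

*(b) A $t$-distribution with $\lceil6tH\rceil$ blocks, together with tree decompositions whose bags have size at most $4\Lambda\,w_G(5\Lambda t)$, can be computed in expected time polynomial in $n$ and $t$.*

**Proof:** Fix an integer $k\ge1$, and let $\ell=\lceil3712tH^2\rceil$, so that $2\ell\le\Lambda t$. Apply Lemma 5 to $V$, and then recursively to each remaining component. There are at most $29H$ levels.

Suppose that $G$ has no $(k,\Lambda t)$-routing, so that every call returns sets $Z,Y$. Let $S$ be the union of all the sets $Y$. Its complement is the union of all the sets $Z$, so

$$\Pr(j\notin S)\le29H\cdot\frac{64H}\ell\le\frac1{2t}.$$

Give each node of the recursion the bag consisting of its own set $Y$ and those of its ancestors. Adjacent vertices of $S$ belong to nodes on one branch. We thus obtain a tree decomposition of $G[S]$ with bags of size at most $29H\cdot448kH\le\Lambda k$.

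Take $p=\lceil6tH\rceil$ independent copies of $S$. By the Chernoff bound, an index is missing from more than $p/t$ of them with probability at most $e^{-p/(6t)}\le1/(2n)$. So the copies form a $t$-distribution with probability at least $1/2$. In particular, $w_G(t)\le\Lambda k$.

If $w_G(t)\ge2\Lambda$, the integer $k$ in (a) satisfies $\Lambda k<w_G(t)$, so the routing must exist. Otherwise $k=1$, and a single vertex is a routing.

For (b), start with $k=1$. Repeat the construction until it yields a $t$-distribution, increasing $k$ by one whenever a routing is certified. With probability at least $1/2$, an attempt either succeeds or increases $k$. By Lemma 4, $k$ never exceeds $4w_G(5\Lambda t)$. □

Sampling blocks in the same way from an optimal $16\kappa$-distribution gives an $8\kappa$-distribution with $O(\kappa H)$ blocks. Together with Theorem 1, this proves the upper bound in (4).

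We next determine when global solution of the subproblems certifies a solution of (1). Call $x$ *$S$-optimal* if it minimizes $f$ among all points that agree with $x$ outside $S$.

**Theorem 3.** *Let $G$ be any graph.*

*(a) If $f\in\mathcal F(G,\kappa)$ and $x$ is $S$-optimal for every block $S$ of a $\kappa$-distribution, then $x\in X_s$.*

*(b) For every $t\ge2$ there is an $f\in\mathcal F(G,8800\Lambda t)$ with a unique minimizer $\bar x\ne0$, such that $\nabla f(0)=0$ and $f(x)>f(0)$ for every $x\ne0$ whose support has width at most $w_G(t)/(8\Lambda)$.*

**Proof:** For (a), replace $x$ on one block by a nearest solution. Averaging over the blocks and using (3) gives

$$f(x)-\bar f\le\frac L{2\kappa}\mathrm{dist}(x,X_s)^2\le\frac\rho2\mathrm{dist}(x,X_s)^2.$$

By (2), $x\in X_s$.

For (b), take the routing $P$ of Theorem 2(a), with $\ell=\Lambda t$. Let $a_j$ and $a_{jj'}$ be the probabilities that $P$ uses the vertex $j$ and the edge $jj'$. Note that $\sum_{j'}a_{jj'}\le2a_j$. Define

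$$W(s):=\begin{cases}s^2,&s\le1/4,\\ 1/8-(s-1/2)^2,&1/4\le s\le3/4,\\ (s-1)^2,&s\ge3/4.\end{cases}$$

Put $\eta=1/(200\ell)$, write $s_j=x_j/\sqrt{a_j}$ when $a_j>0$, and let

$$f(x):=\sum_{a_{jj'}>0}a_{jj'}(s_j-s_{j'})^2+\sum_{a_j>0}a_j\big(W(s_j)-\eta\beta(s_j-1)\big)+\sum_{a_j=0}x_j^2 .$$

The first sum, taken over edges, is a nonnegative quadratic form bounded by $4\|x\|^2$. The rest is separable, with a gradient of Lipschitz constant at most $2+32\eta$. So we may take $L=11$.

For every $s$,

$$W(s)+\eta(1-\beta(s-1))\ge\eta(s-1)^2/4.$$

This follows from Lemma 2 if $|s-1|\le2$, and from $W(s)\ge(s-1)^2/4$ otherwise. Hence $\bar x_j=\sqrt{a_j}$ defines the unique minimizer, and (2) holds with $\rho=\eta/4$. Thus $L/\rho=8800\ell$. Also $f(0)=0$ and $\nabla f(0)=0$.

Let $x\ne0$ have support of width at most $k/4$, and let $A=\{j\mid a_j>0,\ s_j>1/2\}$. If $A=\emptyset$, all the $\beta$ terms vanish and $f(x)>0$. Otherwise let $b=\Pr(P\subset A)$, and let $c$ be the probability that $P$ meets both $A$ and its complement. Then $b+c>0$.

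We claim that $b\le4c$. If $\pi(A)\le4/5$, then

$$b\le\pi(A)^2\le4\pi(A)(1-\pi(A))\le2c.$$

If $\pi(A)>4/5$, then $b+c\ge24/25$, while $b\le3/4$ by Lemma 4. The claim holds in both cases, and so $c>0$.

For an edge used by the routing, with $j\in A$ and $j'\notin A$,

$$(s_j-s_{j'})^2+\tfrac12\big(W(s_j)+W(s_{j'})\big)\ge\tfrac1{32},$$

because either $s_j\ge3/4$ or $W(s_j)\ge1/16$. These edges have total weight at least $c$. Moreover, $\sum_{j\in A}a_j\le\ell(b+c)\le5\ell c$. Using $\sum_{j'}a_{jj'}\le2a_j$, we conclude that

$$f(x)\ge c/32-5\eta\ell c>0 . \qquad\square$$

In case (b), every processor with a narrow block returns the base point $0$. Repartitioning does not help, and neither does synchronization over the affine hull of the results.

## 4. A lower bound for arbitrary algorithms

Theorem 3 leaves room for methods that do not work with blocks. To exclude them, we use the following nonuniform version of the exponential time hypothesis [15].

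**Hypothesis (ETH).** *There is $\delta>0$ such that, for all large $m$, every Boolean circuit deciding satisfiability of 3-CNF formulas with $m$ clauses has at least $2^{\delta m}$ gates.*

We first give formulas a discrete growth property, and then transport them into $G$ along a routing.

*Definition.* A *system* is a set of constraints on Boolean variables, in which each constraint involves one to three variables and each variable occurs in one to three constraints. It is *$\sigma$-sharp*, where $\sigma\ge1$, if every assignment violating $v$ constraints differs from some solution in at most $\sigma v$ variables.

The next two lemmas use standard tools from algebraic proof checking [2, 5]. We give proofs because we need nearly linear size together with sharpness for every $v$.

Let $\mathbb F$ be a field with $q$ elements. A table $a:\mathbb F^r\to\mathbb F$ has *low degree* if it is a polynomial of degree at most $d$ in each variable. An axis-parallel line is *bad* if the restriction of $a$ to it is not a polynomial of degree at most $d$. Recall that a nonzero polynomial of total degree $\Delta$ vanishes on at most a fraction $\Delta/q$ of $\mathbb F^r$.

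**Lemma 6.** *Let $d\ge1$ and $q\ge4rd$. If $a$ has $v\le8^{-r}q^{r-2}$ bad lines, then it differs from a low degree table in at most $4^rqv$ entries.*

**Proof:** If $r=1$, then $v=0$. Let $r>1$, and call the lines in the last direction vertical. Write $v=v'+\sum_bv_b$, where $v'$ counts the bad vertical lines and $v_b$ counts the bad lines in the slice $z_r=b$.

Call a slice good if $v_b\le8^{1-r}q^{r-3}$. At least $7q/8$ slices are good. By induction, on each good slice $a$ agrees with a low degree table $Q_b$ except at $4^{r-1}qv_b$ or fewer points, which we call errors. The number of vertical lines that are bad or contain an error is at most $4^{r-1}qv<q^{r-1}/2$.

Let $Q$ be the low degree table interpolating $Q_b$ on $d+1$ good slices. Then $a=Q$ on every vertical line that is not bad and contains no error. For each good $b$, the tables $Q(\cdot,b)$ and $Q_b$ therefore agree on more than half of the slice, so they are equal.

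On a vertical line that is not bad, either $a=Q$ or the two agree in at most $d$ points. In the latter case the line contains at least $7q/8-d\ge q/4$ errors. Hence $a$ and $Q$ differ in at most

$$qv'+4\cdot4^{r-1}q\sum_bv_b\le4^rqv$$

entries. □

**Lemma 7.** *Fix $\varepsilon>0$. A 3-CNF formula with $m$ clauses can be converted in polynomial time into a system with $O(m^{1+\varepsilon})$ constraints. The system is solvable if and only if the formula is satisfiable, and in that case it is $O(m^\varepsilon)$-sharp.*

**Proof:** Fix an integer $r\ge\max\{2,11/\varepsilon\}$. Constants below may depend on $r$. Let $h=\lceil(3m)^{1/r}\rceil$ and $d=3h$. Choose a prime $q\in[12rd,24rd]$, and let $I=\{0,\dots,h-1\}\subset\mathbb F$.

*Equations.* Place the $3m$ occurrences of literals at distinct points of $I^r$. Let $\tau_1$ cyclically permute the occurrences of each variable, and let $\tau_2$ cyclically permute those in each clause. Both fix the unused points. Put $\tau_3=\tau_2^2$. Let $s(z)\in\{0,1\}$ be the value of the variable that makes the literal at $z$ true, with $s=0$ at unused points. The formula is satisfiable if and only if some $a:I^r\to\mathbb F$ satisfies

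$$a-a\circ\tau_1=0,\qquad(a-s)(a\circ\tau_2-s\circ\tau_2)(a\circ\tau_3-s\circ\tau_3)=0. \tag{8}$$

(Values of variables outside $\{0,1\}$ can be replaced by $0$.)

Every permutation of $I^r$ is a product of $2r-1$ permutations, each of which alters only one fixed coordinate. The factors can be found in polynomial time by bipartite edge coloring [4]. Introduce an unknown table for the composition of $a$ with each partial product of each of $\tau_1,\tau_2,\tau_3$. Consecutive tables $a',a''$ are related by an equation

$$a''(z)-\sum_{b\in I}c_b(z)\,a'(z_1,\dots,z_{j-1},b,z_{j+1},\dots,z_r)=0, \tag{9}$$

where the $c_b$ are known tables of zeros and ones. Substituting the last tables into (8), we obtain from (8) and (9) a total of $O(1)$ equations $E_\nu(z)=0$, $z\in I^r$, in $O(1)$ unknown tables.

*Tests.* Extend the known tables to polynomials of degree less than $h$ in each variable. Let the unknown tables be defined on all of $\mathbb F^r$, and add unknown tables $g_{\nu,j}$. For each unknown table and each axis-parallel line, test that the line is not bad. For each $\nu$ and each $z\in\mathbb F^r$, test that

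$$E_\nu(z)=\sum_{j=1}^rg_{\nu,j}(z)\prod_{b\in I}(z_j-b). \tag{10}$$

There are $O(q^r)$ tests. Each reads $O(q)$ entries, and each entry is read by $O(q)$ tests.

If all tests pass, restriction to $I^r$ solves (8). Conversely, extend a solution to polynomials of degree less than $h$ in each variable. Each $E_\nu$ then has low degree and vanishes on $I^r$. Successive division by the products in (10) gives low degree quotients $g_{\nu,j}$. The remainder has degree less than $h$ in each variable and vanishes on $I^r$, so it is zero.

Suppose that the formula is satisfiable and that some tables fail $v$ tests. We claim that changing $O(q^2v)$ entries makes all tests pass. Let $\gamma>0$ be a small constant. If $v>\gamma q^{r-2}$, replace all the entries. Otherwise, by Lemma 6, changing $O(qv)$ entries gives every table low degree. After this change, only $O(q^2v)$ tests fail, which is at most $q^r/2$ for small $\gamma$. Both sides of (10) are now polynomials of total degree at most $3rd\le q/4$. They must therefore be identical, and the claim follows.

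*Boolean form.* Encode each entry by $\lceil\log_2q\rceil$ input bits, read modulo $q$. Compute each test by a separate circuit with $O(q^3)$ gates. Insert copying gates so that all fan-ins and fan-outs are at most two. The system has a variable for each input and each gate. Its constraints require that each gate be evaluated correctly and that each test pass. There are $O(q^{r+3})$ constraints.

Each input or gate influences $O(q^4)$ gates. If an assignment violates $v$ constraints, recomputing all gates from its inputs changes $O(q^4v)$ variables, and leaves $O(q^4v)$ failed tests. By the claim, these are repaired by changing $O(q^6v)$ entries. This changes $O(q^7v)$ inputs and $O(q^{11}v)$ gates. Since $q=O(m^{1/r})$, the lemma follows. □

For the next two lemmas, suppose that $G$ has a $(k,\ell)$-routing with $\ell\le n$, and let $c$ be the least integer with $c!\ge6k\ell$. Note that $2^c=O((k\ell)^\varepsilon)$ for every fixed $\varepsilon>0$.

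**Lemma 8.** *Let $B$ be a bipartite graph with at most $k$ edges and degrees at most three. Its nodes can be assigned host vertices in $G$, and its edges can be assigned paths of at most $\ell$ vertices between the corresponding hosts, so that every vertex of $G$ lies on at most $3c$ paths.*

**Proof:** Choose the hosts independently with law $\pi$. Choose the paths independently from the routing, conditioned on their ends. The edges of $B$ split into three matchings, and within one matching the paths are independent copies of $P$.

Let $a_j=\Pr(j\in P)\le1/k$. The probability that $c$ paths of one matching contain $j$ is at most $(ka_j)^c/c!\le ka_j/c!$. Summing over $j$ and the three matchings, the construction fails with probability at most $3k\ell/c!\le1/2$. □

**Lemma 9.** *Each system with at most $k/3$ constraints gives rise to a piecewise polynomial function $f\ge0$ with pattern $G$ and $f(0)\le2n^2$, such that any $x$ with $f(x)<1$ can be rounded to a solution of the system. If the system is solvable and $\sigma$-sharp, then $\bar f=0$ and*

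$$f\in\mathcal F\big(G,\ 32(2+192c)\,64^c\sigma\ell\big).$$

**Proof:** Apply Lemma 8 to the incidence graph of the variables and constraints. If vertex $j$ lies on $n_j$ paths, a *label* for it is an integer in $J_j:=[0,2^{n_j}-1]$, read as one bit for each path. We impose three kinds of conditions on labels:

- the two bits of a path at the ends of one of its edges agree;
- at the host of a variable, the bits of that variable's paths agree;
- at the host of a constraint, the bits of that constraint's paths satisfy it.

Labelings that satisfy all conditions correspond to solutions of the system. Each condition involves one vertex or two adjacent vertices, and each vertex is involved in at most $6c$ conditions. There are at most $k(\ell+1)\le2n^2$ conditions.

For a condition $e$, let $x_e$ be the subvector that it involves, and let $A_e$ be the set of label vectors that satisfy it. Define

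$$f(x):=\sum_eg_e(x_e)+\sum_{j\in V}\mathrm{dist}(x_j,J_j)^2,\qquad g_e(u):=1-\sum_{a\in A_e}\beta(u-a). \tag{11}$$

The supports of the terms $\beta(u-a)$ have disjoint interiors. By Lemma 2, $\nabla f$ is Lipschitz with $L=2+192c$, and

$$\min\{1,4\,\mathrm{dist}(u,A_e)^2\}\le g_e(u)\le1. \tag{12}$$

In particular $f(0)\le2n^2$, and the zeros of $f$ are exactly the labelings that satisfy all conditions.

Given $x$, round each $x_j$ to a nearest label $z_j$. Let $v$ be the number of conditions that $z$ violates. If $z$ violates $e$, then every point of $A_e$ differs from $z_e$ in some coordinate, so $\mathrm{dist}(x_e,A_e)\ge1/2$ and $g_e(x_e)=1$. Hence

$$v\le f(x). \tag{13}$$

This proves the assertion about rounding.

If $x_j\notin J_j$ or $n_j=0$, then $(x_j-z_j)^2$ is a term of (11). Otherwise $|x_j-z_j|\le1/2$, some condition $e$ involves $j$, and (12) gives $g_e(x_e)\ge4(x_j-z_j)^2$. Each condition involves at most two vertices, so

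$$\|x-z\|^2\le f(x). \tag{14}$$

Now let the system be solvable and $\sigma$-sharp. Give each variable the value carried in $z$ by its first path at its host. Call a path faulty if one of its bits differs from the value of its variable. At most $3v$ paths are faulty. A violated constraint has a faulty path or a violated condition of its own, so at most $4v$ constraints are violated.

By sharpness, changing at most $4\sigma v$ variables gives a solution. Its labeling $z^*$ differs from $z$ on at most $3v+12\sigma v\le15\sigma v$ paths. Thus at most $15\sigma\ell v$ labels change, each by less than $8^c$. By (13) and (14),

$$\mathrm{dist}(x,X_s)^2\le2\|x-z\|^2+2\|z-z^*\|^2\le32\cdot64^c\sigma\ell\,f(x).$$

This is (2) with the required constant. □

We say that a circuit *solves* $\mathcal F(G,\kappa)$ if, given the description of any $f\in\mathcal F(G,\kappa)$ produced by Lemma 9 with $\bar f=0$, it outputs in binary a point $x$ with $f(x)<1$. The circuit may depend arbitrarily on $G$ and $\kappa$, and it may be given $L$ and $\rho$. We can now prove the main result.

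**Theorem 4.** *Assume ETH. For every $\varepsilon\in(0,1)$ there is a constant $C$ such that the following holds for every graph $G$.*

*(a) If $G$ has a $(k,\ell)$-routing and $\kappa\ge C\ell^{1+\varepsilon}k^\varepsilon$, then every circuit solving $\mathcal F(G,\kappa)$ has at least $n^{-C}\,2^{k^{1-\varepsilon}/C}$ gates.*

*(b) If $t\ge2$, $w=w_G(t)$ and $\kappa\ge C(\Lambda t)^{1+\varepsilon}w^\varepsilon$, then every such circuit has at least*

$$n^{-C}\,2^{(w/(2\Lambda))^{1-\varepsilon}/C}$$

*gates.*

**Proof:** Part (b) follows from (a) and Theorem 2(a). In (a) we may assume that $\ell\le n$. We may also assume that $k$ is large, since for bounded $k$ the bound is trivial once $C$ is large.

Apply Lemma 7 with $\varepsilon/2$. For a suitable $m=\Theta(k^{1/(1+\varepsilon/2)})$, it converts formulas with $m$ clauses into systems with at most $k/3$ constraints. These are $O(k^{\varepsilon/2})$-sharp when solvable. Lemma 9 then turns each satisfiable formula into a function with $\bar f=0$ and

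$$L/\rho=O\big(k^{\varepsilon/2}\,\ell\,(k\ell)^{\varepsilon/2}\big).$$

This is at most $\kappa$ for large $C$.

The conversion can be done by a circuit of size polynomial in $n$. Indeed, for fixed $\pi$ a routing is defined by $n^2+n$ linear constraints on nonnegative path weights. We may therefore assume that it uses at most $n^2+n$ paths, and build these and their probabilities into the circuit with polynomially many bits. Success in Lemma 8 can be checked. Polynomially many repetitions make the failure probability smaller than the reciprocal of the number of formulas, so one choice of the random bits works for all formulas.

Feed the function to a circuit solving $\mathcal F(G,\kappa)$, round the output, and check whether it solves the system. By Lemmas 7 and 9, the check succeeds exactly when the formula is satisfiable. The combined circuit thus has at least $2^{\delta m}$ gates. Since $m=\Omega(k^{1-\varepsilon})$, part (a) follows. □

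Taking $t=n^{-\varepsilon}\kappa$, and applying (b) with $\varepsilon/4$, gives the lower bound in (4). On the functions (11), Algorithm 1 needs $O(\log n)$ iterations and rational numbers of length polynomial in $n$ and $\kappa$. So both bounds apply to the same computational task.

Two consequences follow. In the first, the exponent of $\kappa$ is determined exactly.

**Corollary 1.** *Fix $r\ge2$, and let $G$ be the nearest neighbor lattice $\{1,\dots,M\}^r$. An iteration of Algorithm 1 can be carried out with total work $n(\kappa H)^{O(\kappa^{r-1})}$. Under ETH, for every $\varepsilon>0$ and all large integers $\kappa$, solving $\mathcal F(G,\kappa)$ with $M=\kappa$ requires $2^{\kappa^{r-1-\varepsilon}}$ gates. For the class of planar patterns, both bounds hold with $r=2$.*

**Proof:** Let $p=\lceil8r\kappa\rceil$, and let $S_l$ consist of the points with no coordinate congruent to $l$ modulo $p$. This is an $8\kappa$-distribution. The components of its blocks are boxes with sides less than $p$, so its width is $O(\kappa^{r-1})$. In a planar graph, omitting every $\lceil8\kappa\rceil$-th breadth-first layer gives width $O(\kappa)$ [3].

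For the lower bound, choose two independent uniform points in a subcube of side $s$, and join them by correcting one coordinate at a time. This is a $(\lfloor s^{r-1}/r\rfloor,rs)$-routing. Apply Theorem 4(a) with a small $\varepsilon'$ and $s=\lfloor\kappa^{1-2r\varepsilon'}\rfloor$. □

**Corollary 2.** *Let $\mathcal G$ be a class of graphs closed under taking subgraphs.*

*(a) Suppose that its $n$-vertex members have treewidth $O(n^{1-\alpha})$ for some $\alpha>0$. Then the blocks can be chosen so that an iteration of Algorithm 1 takes total work $n\,2^{(\kappa H)^{O(1)}}$ on every $G\in\mathcal G$.*

*(b) Otherwise, under ETH, for every $\varepsilon>0$ there are arbitrarily large $G\in\mathcal G$ for which solving $\mathcal F(G,n^\varepsilon)$ requires $2^{n^{1-\varepsilon}}$ gates.*

**Proof:** For (a), take the routing of Theorem 2(a), with $\ell=\min\{\Lambda t,n\}$. We may assume that $k$ is large. Cubic expanders have linear treewidth [13]. Subdividing one gives a graph $B$ as in Lemma 8 with treewidth $\Omega(k)$. Its paths form a subgraph of $G$ with at most $k\ell$ vertices.

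In a tree decomposition of this subgraph, replace each vertex by the ends of those edges of $B$ whose paths contain it. This gives a tree decomposition of $B$, with bags larger by a factor of at most $6c$. Hence $k=O(c(k\ell)^{1-\alpha})$, and therefore $w_G(t)\le2\Lambda k\le(tH)^{O(1)}$. (A closely related separator bound appears in [10].) Now apply Theorems 2(b) and 1.

For (b), let $\varepsilon'>0$. The class contains arbitrarily large graphs of treewidth at least $n^{1-\varepsilon'}$. With $t=2n^{\varepsilon'}$, some block of any $t$-distribution omits at most $n/t$ vertices. Deleting a vertex lowers the width by at most one, so $w_G(t)\ge n^{1-\varepsilon'}/2$. Apply Theorem 4(b) with $\varepsilon'$ sufficiently small. □

## 5. Concluding remarks

For smooth problems with global quadratic growth, the width $w_G$ determines how large the subproblems of a variable distribution method must be, up to factors $O(\log^2n)$ in the width and in $\kappa$. Under nonuniform ETH it also determines the exponent of the best possible algorithm, up to factors $n^\varepsilon$. Both statements hold for each individual sparsity pattern, and nearly optimal blocks can be computed from $G$ and $\kappa$ alone.

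Theorem 4(b) gives no information when $w_G(t)$ is at most a small power of $\log n$. It therefore does not decide which classes of patterns admit polynomial time for each fixed $\kappa$, and that question remains open. We have not optimized the constants, and the grid implementation is intended as a complexity bound. Its replacement by practical global solvers, which (5) permits, deserves computational study.
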